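# Balanced solutions of the Configuration LP: from 1 − 1/e to 1 − o(1) for generalized assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Generalized Assignment Problem (GAP), items are packed into bins, and both the size and the profit of an item depend on the bin. Call a solution of the Configuration LP ε-balanced if it assigns each item to each bin with probability at most ε. These solutions are the worst case for independent rounding, which can lose nearly a 1/e fraction of their value. Feige and Vondrák [FOCS 2006] showed how to recover a tiny part of this loss.

We show that the loss tends to zero with ε. Every ε-balanced solution can be rounded to a feasible assignment that keeps a 1 − 3ε^{1/3} fraction of its value in expectation. The running time is polynomial in the input size and 1/ε, and nothing is assumed about sizes, profits or overlaps between configurations. A loss of order ε log(1/ε) can be unavoidable, and with two capacity constraints per bin so can a constant loss.

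The same method gives schedules on unrelated machines with no loss in makespan, and max-min allocations with an arbitrarily small loss. These two results require a fractional solution with constant slack, and ε at most a small constant divided by the logarithm of the number of items.

## 1 Introduction

**Assignment problems.** There are m items and n bins. Item j has size $s_{ij}\ge0$ in bin i, and the *load* of a set S in bin i is $s_i(S)=\sum_{j\in S}s_{ij}$. An allocation gives disjoint sets $A_1,\dots,A_n$ to the bins. We consider three objectives.

- **Generalized Assignment Problem (GAP).** Given profits $w_{ij}\ge0$, maximize $\sum_i\sum_{j\in A_i}w_{ij}$ subject to $s_i(A_i)\le1$.
- **Makespan on unrelated machines.** Allocate all items and minimize the largest load.
- **Max-min allocation.** Maximize the smallest load.

The Configuration LP lets every bin choose a distribution over sets, provided that each item is used at most once in expectation. Let $p_{ij}$ be the probability that the set of bin i contains j. We call the solution *ε-balanced* if $p_{ij}\le\varepsilon$ for all i and j. The term comes from [7], where items must also be almost fully used. We do not need that condition.

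**Previous work.** The rounding of Shmoys and Tardos [13] yields a 1/2-approximation for GAP. Fleischer, Goemans, Mirrokni and Sviridenko [10] obtained 1 − 1/e by sampling one set for each bin independently. Feige and Vondrák [7] observed that independent rounding does better when some $p_{ij}$ are large. This left the balanced solutions, and their treatment of that case gave an overall improvement of order $10^{-180}$. A recent paper of Viswanathan [15] still lists theirs as the best published ratio. It is NP-hard to beat 10/11 [3], and Unique-Games-hard to beat 129/145 [15].

The Configuration LP has integrality gap 2 for makespan [14] and $\Omega(\sqrt n)$ for max-min allocation [2].

Balancedness alone does not make rounding easy. For fractionally subadditive utilities, the standard example with ratio 1 − 1/e is 1/n-balanced [4, 6]. So is the example with ratio about 0.782 for submodular utilities [8].

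Nearly lossless rounding is known under other assumptions. Theorems of Frankl–Rödl–Pippenger type [11] require sets of bounded cardinality and small codegrees. Linear grouping [9, 12] and iterative randomized rounding [5] apply to identical bins. In GAP all bins may differ, a set may be arbitrarily large, and two items may appear together in every set that contains either.

**Our results.** For GAP, the balanced solutions turn out to be the easy ones. Our algorithms are randomized. They run in time polynomial in the input size and 1/ε, where the input includes the fractional solution.

1. *GAP.* Every ε-balanced solution can be rounded so that each item j goes to each bin i with probability at least $(1-3\varepsilon^{1/3})p_{ij}$, and no capacity is exceeded. The rounding also nearly preserves the upper tail of each bin's load distribution (Theorem 4).
2. *Arbitrary fractional solutions of GAP.* Up to the same factor, pairs with $p_{ij}\le\varepsilon$ lose nothing by competing with one another. Also, for the factor $1-3\varepsilon^{1/3}$ in total profit, it suffices that the profit-weighted average of the $p_{ij}$ is at most ε (Theorem 5).
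3. *Makespan.* Suppose that an ε-balanced solution covers all items, has makespan T, and leaves each machine idle with probability at least γ. If $\varepsilon\le\gamma^3/(288\ln 2m)$, we find a schedule of makespan at most T (Theorem 8).
4. *Max-min allocation.* Suppose that an ε-balanced solution has value T and uses each item at most 1 − γ times in expectation. If $\varepsilon\le\gamma^4/(1000\ln 2m)$, we find an allocation of value at least (1 − γ)T (Theorem 9).

One consequence does not mention the LP. Take any GAP instance, and keep each item–bin pair with probability ε. On the original instance, our algorithm earns at least $1-4\varepsilon^{1/3}$ times the expected *optimum* of the thinned instance (Corollary 6).

We do not determine the worst-case ratio for GAP. Our results do show that any instance with a constant integrality gap needs marginals bounded below by a constant. They also give a short new proof that 1 − 1/e can be beaten (Corollary 7). The exact order of the loss on ε-balanced solutions remains open, between $\varepsilon\log(1/\varepsilon)$ and $\varepsilon^{1/3}$.

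**Shuffling.** In our algorithm each bin chooses a collection of *slots*, and a bipartite matching then fills them. This idea goes back to [13]. Armbruster, Grandoni, Tinguely and Wiese [1] recently used slots taken from sampled configurations for throughput maximization. By linear grouping, each slot can be shared among many items. If this made the total request for each item concentrated, the matching would be almost perfect.

Grouping alone does not achieve concentration. A rarely chosen set may consist of many items of nearly equal size, and then its slots are shared only among its own items. Geometric grouping [12] avoids this, but its cost grows with the number of size scales.

Our main tool breaks such sets apart. We number the slots of each group in binary. For each bit in turn, the slots with that bit set are moved as one block to another configuration that has room for them. Moving a block into the space of a larger block is the idea behind the migrants of [7]. What is new is that the moves for different bits have geometrically decreasing costs. The total cost therefore does not depend on the number of items.

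## 2 The Configuration LP

A fractional solution is an explicitly listed distribution $\mathcal D_i$ over sets for each bin i, such that

$$p_{ij}=\Pr_{S\sim\mathcal D_i}[j\in S]\qquad\text{satisfies}\qquad\sum_i p_{ij}\le1\quad\text{for all }j.$$

For GAP, $\mathcal D_i$ must be supported on sets of load at most 1, and the value of the solution is $LP=\sum_{i,j}w_{ij}p_{ij}$. This LP can be solved to any desired precision [10]. All input numbers and parameters are rational, and we write $\varepsilon=\tau^3$ with τ rational. We use the notation $z^+=\max(z,0)$.

### 2.1 Integrality gaps

Three examples mark the limits of our theorems.

**Example for GAP, loss of order ε log(1/ε).** Like the reductions in [3, 15], this example uses large items to limit the number of bins that are open for small ones. Let ε = 1/k, and let n be a large multiple of k.

There are n(1 − 1/k) large items, each of size 1 and profit 1/n in every bin. For each set Q of k bins there is a small item of profit $1/\binom nk$ that fits only in the bins of Q. The small items that fit in a bin all fit there together, and have positive size.

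Let each bin take all its small items with probability 1/k, and a uniformly random large item otherwise. This solution is ε-balanced and has value 2 − 1/k.

Suppose that an integral solution leaves a fraction z of the bins without a large item. As n → ∞, its value is at most $2-z-(1-z)^k+o(1)$. The minimum of $z+(1-z)^k$ is attained at $z=1-k^{-1/(k-1)}$ and equals $(1+o(1))(\ln k)/k$. The relative loss is therefore at least $(\tfrac12-o(1))\,\varepsilon\ln(1/\varepsilon)$.

**Example with two capacity constraints, ratio 5/6.** Take an even number N of triples of items, all of profit 1. For each pair of positions in a triple there are N/2 bins, which accept only the items in these two positions. In such a bin, the two accepted items of triple g have size vectors

$$(\tfrac12+a_g,\ \tfrac12-a_g)\qquad\text{and}\qquad(\tfrac12-a_g,\ \tfrac12+a_g),$$

where the $a_g\in(0,\tfrac12)$ are distinct. The capacity is (1,1).

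A bin holds at most two items, and it holds two only if they come from the same triple. Letting each bin choose a uniformly random triple gives a 1/N-balanced solution of value 3N. In an integral solution, at most N of the 3N/2 bins hold two items, so the value is at most 5N/2.

**Example for makespan, ε = O(1/log m).** Let n ≥ 8 be even. There are n/2 large items, of size 1 on every machine. For each set Q of n/2 machines there is a small item that fits only on Q, with a tiny positive size.

Let each machine take a uniformly random large item with probability 1/2, and all its small items with probability 2/n. Each machine is then idle with probability at least 1/4. All marginals are at most $2/n\le 2/\log_2m$.

No schedule has makespan 1. The large items would fill some set Q of n/2 machines, leaving no room for the small item of Q. So for γ = 1/4, the bound on ε in Theorem 8 is optimal up to a constant factor.

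### 2.2 The Slot Matching Algorithm

Fix a width W > 0. Declare each pair (i,j) with $p_{ij}>0$ to be either *light* or *heavy*. All pairs are light unless we say otherwise. The next definitions concern one bin, and we omit its index.

**Cells.** Order the light items by nonincreasing size. Represent them by consecutive half-open intervals $I_j$ of length $p_j$, starting at 0. The *cells* are $C_c=[cW,(c+1)W)$ for $c=0,\dots,K$, where $C_K$ is the last cell that meets an interval.

Let $\overline s_c$ and $\underline s_c$ be the largest and smallest sizes of the items that meet $C_c$. Then

$$\overline s_{c+1}\le\underline s_c.\tag{1}$$

**Slots and patterns.** There is one type of slot for each cell c. It gives item j the *share* $q_{cj}=|I_j\cap C_c|/W$. These shares sum to at most 1, and to exactly 1 if c < K. Each heavy item j also has a private type c, with $q_{cj}=1$ and $\overline s_c=s_j$.

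A *pattern* N is a multiset of slots, with $N_c$ slots of type c. Its *request* for item j is

$$y_j=\sum_cN_c\,q_{cj}.$$

For a light item, $\sum_cq_{cj}=p_j/W$. Hence for a random pattern, Cauchy–Schwarz gives

$$\mathbb E[y_j^2]\le\frac{p_j^2}{W^2}\,\max_{0\le c\le K}\mathbb E[N_c^2].\tag{2}$$

Restoring the index i, we write $L_j=\sum_iy_{ij}$ for the total request for item j.

**The Slot Matching Algorithm.**

1. **Choose patterns.** Each bin draws a pattern, independently of the other bins.
2. **Trim requests.** Choose $\theta_{ij}\in[0,1]$ such that $\sum_i\theta_{ij}y_{ij}\le1$ for all j.
3. **Match.** Join each slot of bin i to each item j, with weight $\theta_{ij}$ times the share of j in that slot. This is a fractional bipartite matching. Write it as a convex combination of matchings and sample one of them. Each bin receives the items matched to its slots.

The following properties are immediate.

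**Lemma 1.** *Conditioned on the patterns, item j goes to bin i with probability $\theta_{ij}y_{ij}$. An item or slot of fractional degree 1 is always matched. A bin with pattern N receives load at most $\sum_cN_c\overline s_c$.*

It remains to find pattern distributions whose requests have the right means and small second moments.

## 3 Shuffling

In the next lemma, each type c has an arbitrary size $a_c\ge0$, and the size of a pattern is $a(N)=\sum_ca_cN_c$. We work with finitely supported measures on patterns and write |μ| for the total mass. Patterns are represented as lists of slots.

**Lemma 2.** *Let μ be a measure on patterns. Call a type c* thin *if $\int N_c\,d\mu\le W$. In polynomial time we can compute a measure ν such that*

$$\int N_c^2\,d\nu\le\tfrac{11}{3}W\qquad\text{for every thin type }c,$$

*and such that one of the following holds, at our choice.*

- **Packing version.** *For all types, $\int N_c\,d\nu=\int N_c\,d\mu$. Also $|\nu|\le|\mu|+\frac94W$, and $\nu(a>t)\le\mu(a>t)+\frac94W$ for all $t\ge0$. No pattern of ν is larger than the largest pattern of μ.*
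- **Covering version.** *For all types, $\int N_c\,d\nu\le\int N_c\,d\mu$. Also $|\nu|\ge|\mu|-\frac94W$. No pattern of ν is smaller than the smallest pattern of μ.*

*Proof.* In each pattern of μ, give the slots of type c the labels $(c,0),\dots,(c,N_c-1)$. Slots keep their labels when they move, so from now on a pattern is a set of labels. The mass of the patterns that contain (c,r) is

$$m_{c,r}=\mu(N_c>r).$$

These numbers are nonincreasing in r, and $\sum_rm_{c,r}=\int N_c\,d\mu$.

Let B be the number of bits needed to write the indices r, and put

$$W_b=\tfrac32\left(\tfrac23\right)^bW.$$

We perform one stage for each bit, in the order $b=B-1,\dots,0$. We treat the packing version first.

*Stage b.* Split each pattern P into $P^0$ and $P^1$, according to bit b of the index r. Let ℓ be the current total mass. Represent the current measure by a step function $u\mapsto P(u)$ on [0,ℓ), arranged so that $a(P^1(u))$ is nonincreasing. Set P(u) = ∅ outside [0,ℓ).

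Draw U uniformly from $[0,W_b]$, and let u range over [−U,ℓ) with Lebesgue measure. The new measure is the image of (U,u) under

$$(U,u)\ \longmapsto\ P^0(u)\cup P^1(u+U).\tag{3}$$

*Sizes and total mass.* For u ≥ 0, the new pattern is no larger than P(u), by the choice of the arrangement. For u < 0, it is a subset of an old pattern or is empty. The part with u < 0 has mass $W_b/2$.

So the largest size does not increase. The total mass grows by $W_b/2$, and the mass of each event {a > t} grows by at most $W_b/2$. Over all stages, these increases sum to at most

$$\sum_{b\ge0}\frac{W_b}{2}=\frac94W.$$

*Labels.* For each fixed U, both u and u + U run over all of [0,ℓ). So the mass of each label remains $m_{c,r}$. For the same reason, if the indices of two labels agree in bit b, the mass of the patterns containing both is unchanged.

Now suppose that bit b is 0 in r and 1 in r′. The density of U is at most $1/W_b$. Hence the new mass of the patterns containing both (c,r) and (c,r′) is

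$$\int\mathbf 1[(c,r)\in P(u)]\ \Pr_U[(c,r')\in P(u+U)]\,du\ \le\ \frac{m_{c,r}\,m_{c,r'}}{W_b}.\tag{4}$$

For r ≠ r′, let b(r,r′) be the lowest bit in which they differ. Bound (4) holds after stage b(r,r′). The later stages concern lower bits, in which r and r′ agree, so the bound still holds at the end.

*The second moment.* Fix a thin type c and write $m_r=m_{c,r}$. If r′ > r and b(r,r′) = b, then $r'=r+k2^b$ for some k ≥ 1. By monotonicity, $m_{r+k2^b}$ is at most the average of the $2^b$ consecutive terms that end with it. Therefore

$$\sum_{k\ge1}m_{r+k2^b}\le2^{-b}\sum_{r'>r}m_{r'}.$$

It follows that

$$\int N_c(N_c-1)\,d\nu\ \le\ 2\sum_{r<r'}\frac{m_rm_{r'}}{W_{b(r,r')}}\ \le\ \Big(\sum_{b\ge0}\frac{2^{-b}}{W_b}\Big)\cdot2\sum_{r<r'}m_rm_{r'}\ \le\ \frac{8}{3W}\cdot W^2 .$$

Adding $\int N_c\,d\nu\le W$ gives the bound $\frac{11}{3}W$.

*The covering version.* Replace (3) by $P^0(u)\cup P^1(u-U)$, with u ranging over [U,ℓ). The new pattern is no smaller than P(u), and the total mass drops by at most $W_b/2$. The mass of a label cannot increase. Neither can the joint mass of two labels whose indices agree in bit b. Bound (4) holds as before, so the rest of the argument is unchanged.

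*Running time.* To keep supports and numbers small, we replace each stage by a linear program. Its variables are the masses of the patterns $P^0\cup Q^1$, where each of P and Q is empty or lies in the current support. We keep only the patterns that obey the required bound on size. The constraints are the invariants established above:

- The mass of each label (c,r) equals $m_{c,r}$. In the covering version it is at most $m_{c,r}$.
- For each pair with b(r,r′) ≥ b, the joint mass of (c,r) and (c,r′) is at most $m_{c,r}m_{c,r'}/W_{b(r,r')}$.
- The total mass obeys the stated bound, with $\sum_{b'=b}^{B-1}W_{b'}/2$ in place of $\frac94W$. In the packing version, so does the mass of {a > t}, for t = 0 and for each size t of a pattern of μ.

These values of t suffice, because μ(a > t) changes only at them.

The argument above used only these invariants and the bound on size. It therefore shows that each linear program is feasible, given any solution of the previous one. There are polynomially many constraints, their coefficients are 0 or 1, and their right-hand sides depend only on μ, W and b. So a basic feasible solution has polynomial support and bit length, with a bound that is the same at every stage. ∎

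We now apply the packing version to the distribution of a bin.

**Lemma 3.** *Let $0<\delta\le1$ and $W=4\delta/13$. Let $\mathcal D$ be a distribution over sets, with marginals $p_j$. In time polynomial in the input size and 1/δ, we can compute a distribution over patterns with the following properties, where $a(N)=\sum_cN_c\overline s_c$.*

1. *For every item, $\mathbb E[y_j]=p_j/(1+\delta)$.*
2. *For light items, $\mathbb E[y_j^2]\le\dfrac{12\,p_j^2}{\delta(1+\delta)}$. For heavy items, $y_j\in\{0,1\}$.*
3. *The size a(N) never exceeds the largest load in the support of $\mathcal D$. Moreover, for all $t\ge0$,*
$$\Pr[a(N)>t]\le\Pr_{S\sim\mathcal D}[s(S)>t]+\delta.$$

*Proof.* Draw $S\sim\mathcal D$ and an independent uniform $\xi\in[0,1)$. For each light j ∈ S, mark the point at relative position ξ in $I_j$. A mark in cell c < K produces one slot of type c + 1. Marks in cell K are ignored. Each heavy j ∈ S produces one slot of its private type.

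By (1), the resulting pattern has size at most s(S). Each cell c < K is covered by the intervals, so it contains W marks in expectation. The distribution of the pattern can be listed explicitly, because the cell boundaries divide the range of ξ into at most K + 1 parts.

Type 0 has no slots so far. If there are light items, add mass W on the pattern that consists of one slot of type 0. Its size is that of a single item in the support of $\mathcal D$. Call the resulting measure μ. It satisfies |μ| ≤ 1 + W, and $\int N_c\,d\mu=W$ for every cell c.

Apply the packing version of Lemma 2. The total mass is now at most $1+\frac{13}{4}W=1+\delta$. Pad it to exactly 1 + δ with the empty pattern, and divide by 1 + δ. Properties 1 and 3 follow.

A private type has only one label, so $y_j\in\{0,1\}$ for heavy items. For light items, (2) gives

$$\mathbb E[y_j^2]\le\frac{11\,p_j^2}{3W(1+\delta)}=\frac{143}{12}\cdot\frac{p_j^2}{\delta(1+\delta)}.\qquad∎$$

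## 4 Generalized Assignment Problem

In this section, every bin draws its pattern as in Lemma 3.

We first bound the amount by which an item is oversubscribed. Fix an item j and a set J of bins for which j is light, and let $L=\sum_{i\in J}y_{ij}$. Put d = δ/(1+δ), so that $\mathbb E[L]\le1-d$. We have $(z-d)^+\le z^2/(4d)$ for every real z. Taking $z=L-\mathbb E[L]$ and using the independence of the bins, we obtain

$$\mathbb E[(L-1)^+]\le\frac{\operatorname{Var}L}{4d}\le\frac{3}{\delta^2}\sum_{i\in J}p_{ij}^2.\tag{5}$$

### 4.1 Balanced fractional solutions

The next theorem does not involve the profits.

**Theorem 4.** *Let $0<\tau\le1/3$, and let $(\mathcal D_i)$ be a $\tau^3$-balanced fractional solution. In time polynomial in the input size and 1/τ, we can sample an allocation $(A_i)$ such that for all i and j:*

1. *$(1-3\tau)\,p_{ij}\le\Pr[j\in A_i]\le p_{ij}$.*
2. *The load $s_i(A_i)$ never exceeds the largest load in the support of $\mathcal D_i$.*
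3. *$\Pr[s_i(A_i)>t]\le\Pr_{S\sim\mathcal D_i}[s_i(S)>t]+2\tau$ for all $t\ge0$.*

*In particular, for GAP the allocation is feasible and has expected profit at least $(1-3\tau)LP$.*

*Proof.* Take δ = 2τ and $\theta_{ij}=1/\max(1,L_j)$. Lemmas 1 and 3 give parts 2 and 3, and the upper bound in part 1.

For the lower bound, let $L'=L_j-y_{ij}$, which is independent of $y_{ij}$. We have

$$\theta_{ij}\ \ge\ 1-(L_j-1)^+\ \ge\ 1-y_{ij}-(L'-1)^+.$$

Since $\sum_{i'}p_{i'j}^2\le\tau^3$, Lemma 3 and (5) give

$$\mathbb E[\theta_{ij}y_{ij}]\ \ge\ \frac{p_{ij}}{1+\delta}\left(1-\frac{12\tau^3}{\delta}-\frac{3\tau^3}{\delta^2}\right)=p_{ij}\,\frac{1-\frac34\tau-6\tau^2}{1+2\tau}.$$

This is at least $(1-3\tau)p_{ij}$, because $(1-3\tau)(1+2\tau)=1-\tau-6\tau^2$. ∎

**Remark.** Part 3 also covers soft capacities. Suppose that a bin pays a cost in [0,1] that is a nondecreasing function of its load. Then rounding raises its expected cost by at most 2τ.

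### 4.2 Arbitrary fractional solutions

For an item j and a level v ≥ 0, let $J_{j,v}=\{i:w_{ij}>v\}$. Then $LP=\sum_j\int_0^\infty\sum_{i\in J_{j,v}}p_{ij}\,dv$.

Independent rounding [10] gives each item to the most profitable bin that samples it. Its expected profit is

$$\sum_j\int_0^\infty\Big(1-\prod_{i\in J_{j,v}}(1-p_{ij})\Big)\,dv.\tag{6}$$

Part (a) of the next theorem merges all the small marginals in this product into a single factor.

**Theorem 5.** *Consider any fractional solution of GAP, and let $0<\tau\le1/3$ and $0<\delta\le1$. Each of the following expected profits can be achieved, in time polynomial in the input size, 1/τ and 1/δ.*

*(a) At least*

$$(1-3\tau)\sum_j\int_0^\infty\Bigg(1-\Big(1-\sum_{\substack{i\in J_{j,v}\\p_{ij}\le\tau^3}}p_{ij}\Big)\prod_{\substack{i\in J_{j,v}\\p_{ij}>\tau^3}}(1-p_{ij})\Bigg)\,dv.$$

*(b) At least $\dfrac{LP}{1+\delta}-\dfrac{3R}{\delta^2}$, where $R=\sum_{i,j}w_{ij}p_{ij}^2$. In particular, if $R\le\tau^3LP$, we obtain at least $(1-3\tau)LP$.*

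*Proof.* For each item, choose the $\theta_{ij}$ greedily. Keep requests in order of decreasing $w_{ij}$, until their total reaches 1 or they run out. By Lemma 1, the expected profit is

$$\sum_j\int_0^\infty\mathbb E\Big[\min\Big(1,\sum_{i\in J_{j,v}}y_{ij}\Big)\Big]\,dv.\tag{7}$$

For (b), let all pairs be light. Since $\min(1,L)=L-(L-1)^+$, bound (5) shows that the integrand in (7) is at least

$$\frac1{1+\delta}\sum_{i\in J_{j,v}}p_{ij}-\frac3{\delta^2}\sum_{i\in J_{j,v}}p_{ij}^2.$$

Integrating gives the first claim. The second follows by taking δ = 2τ, since $\frac1{1+2\tau}-\frac34\tau\ge1-3\tau$.

For (a), take δ = 2τ and declare a pair heavy if $p_{ij}>\tau^3$. Fix j and v. Let X be the sum of the light marginals in $J_{j,v}$, and let L be the corresponding total request. The same calculation gives $\mathbb E[\min(1,L)]\ge\lambda X$, where λ = 1 − 3τ.

The heavy requests are independent of L and of one another. Each takes values in {0,1} and equals 1 with probability at least $\lambda p_{ij}$. So the integrand in (7) is at least

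$$F(\lambda)=1-(1-\lambda X)\prod_{\text{heavy }i\in J_{j,v}}(1-\lambda p_{ij}).$$

A product of nonnegative, nonincreasing affine functions is convex. Hence F is concave on [0,1]. Since F(0) = 0, we get F(λ) ≥ λF(1). ∎

We can also look for a balanced solution when none is given.

**Corollary 6.** *Let $0<\tau\le1/4$. Suppose that a GAP instance has a distribution over feasible allocations that has expected profit Z and uses each item–bin pair with probability at most $\tau^3$. Without knowing this distribution, we can find an allocation of expected profit at least (1 − 4τ)Z, in time polynomial in the input size and 1/τ.*

*Proof.* Add the constraints $p_{ij}\le\tau^3$ to the Configuration LP. The optimum is then at least Z. Separation for the dual is still a knapsack problem for each bin. So, as in [10], the knapsack FPTAS yields a solution of value at least (1 − τ)Z. Apply Theorem 4. ∎

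For example, Z can be the expected optimum after each pair is kept with probability $\tau^3$. It can also be the average profit of any $k\ge\tau^{-3}$ feasible allocations, no two of which share a pair.

The GAP theorem of [7] now follows in a few lines. We have not optimized the constant.

**Corollary 7.** *Every fractional solution of GAP can be rounded in polynomial time to expected profit at least $(1-\frac1e+\frac1{2000})LP$.*

*Proof.* Fix j and v, and put $X=\sum_{i\in J_{j,v}}p_{ij}$ and $Q=\sum_{i\in J_{j,v}}p_{ij}^2$. Both are at most 1. The integrand in (6) is at least

$$1-e^{-X-Q/2}=(1-e^{-X})+e^{-X}(1-e^{-Q/2})\ \ge\ \Big(1-\frac1e\Big)X+0.14\,Q .$$

So independent rounding earns at least (1 − 1/e)LP + 0.14R. Theorem 5(b) with δ = 1/3 earns at least $\frac34LP-27R$. Run the second algorithm with probability 1/200, and the first otherwise. The coefficient of R is then positive, and the coefficient of LP exceeds $1-\frac1e+\frac1{2000}$. ∎

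## 5 Makespan and max-min allocation

These two problems need a guarantee for every item or for every bin, rather than in expectation. With some slack in the fractional solution, all the total requests fall on the correct side of 1 simultaneously.

### 5.1 Makespan

**Theorem 8.** *Let 0 < γ < 1. Suppose that each $\mathcal D_i$ is supported on sets of load at most T and gives probability at least γ to the empty set. Suppose also that $\sum_ip_{ij}=1$ for all j, and that the solution is ε-balanced with*

$$\varepsilon\le\frac{\gamma^3}{288\ln2m}.$$

*Then we can allocate all items with makespan at most T, in expected time polynomial in the input size and 1/γ.*

*Proof.* In each $\mathcal D_i$, remove mass γ from the empty set and renormalize. The marginals become $p_{ij}/(1-\gamma)$. Apply Lemma 3 with δ = γ/2. Every $L_j$ then has mean

$$M=\frac{1}{(1-\gamma)(1+\delta)}\ \ge\ \frac1{1-\gamma/2},$$

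and

$$\sum_i\mathbb E[y_{ij}^2]\ \le\ \frac{12\varepsilon}{(1-\gamma)^2\delta(1+\delta)}\ \le\ \frac{36\,\varepsilon M^2}{\gamma}=:V.$$

For y ≥ 0 and β > 0 we have $e^{-\beta y}\le1-\beta y+\beta^2y^2/2$. By independence, $\mathbb E[e^{-\beta L_j}]\le e^{-\beta M+\beta^2V/2}$. Markov's inequality with β = γM/(2V) gives

$$\Pr[L_j<1]\ \le\ \Pr\Big[L_j\le M-\frac{\gamma M}2\Big]\ \le\ \exp\Big(-\frac{\gamma^3}{288\,\varepsilon}\Big)\ \le\ \frac1{2m}.$$

So with probability at least 1/2, all $L_j$ are at least 1. Resample the patterns until this happens, and set $\theta_{ij}=1/L_j$. Every item now has fractional degree 1. By Lemmas 1 and 3, all items are matched and no load exceeds T. ∎

### 5.2 Max-min allocation

**Theorem 9.** *Let 0 < γ < 1 and T > 0. Suppose that each $\mathcal D_i$ is supported on sets of load at least T. Suppose also that $\sum_ip_{ij}\le1-\gamma$ for all j, and that the solution is ε-balanced with*

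$$\varepsilon\le\frac{\gamma^4}{1000\ln2m}.$$

*Then we can find an allocation in which every load is at least (1 − γ)T, in expected time polynomial in the input size and 1/γ.*

*Proof.* Truncate all sizes at T, and replace each set in each support by a minimal subset of load at least T. The marginals can only decrease, and all loads are now below 2T. Put W = γ/13. We construct the pattern distribution of one bin, using the types c < K and the sizes $a_c=\underline s_c$.

*Grouping.* Place marks as in the proof of Lemma 3. Discard the outcomes that have a mark in cell 0. They have probability at most W. In the other outcomes, a mark in cell c + 1 produces a slot of type c. By (1), every pattern has size at least T. All types are thin.

*Shuffling.* Apply the covering version of Lemma 2. The result ν has mass at least $1-\frac{13}4W=1-\gamma/4$, and all its patterns have size at least T.

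*Truncation.* Let $h=\lceil8/\gamma^2\rceil$. We will keep at most h slots of each type. The cells c < K are covered by the intervals, so

$$\sum_{c<K}Wa_c\le\sum_jp_js_j\le2T.$$

Using $(z-h)^+\le z^2/(4h)$, we can bound the size that is lost:

$$\int\sum_ca_c(N_c-h)^+\,d\nu\ \le\ \frac1{4h}\cdot\frac{11}3\cdot2T\ \le\ \frac{\gamma^2T}4 .$$

So the patterns that would lose more than γT have mass at most γ/4. Discard them, truncate the others, and normalize. The mass before normalization is at least 1 − γ/2.

Every pattern now has size at least (1 − γ)T. By (2) and the bound $h\le9/\gamma^2$,

$$\mathbb E[y_{ij}]\le\frac{p_{ij}}{1-\gamma/2},\qquad\mathbb E[y_{ij}^2]\le\frac{96\,p_{ij}^2}{\gamma},\qquad0\le y_{ij}\le\frac{h\,p_{ij}}W\le\frac{117\,\varepsilon}{\gamma^3}.$$

*Matching.* We have $\mathbb E[L_j]\le\frac{1-\gamma}{1-\gamma/2}\le1-\frac\gamma2$ and $\operatorname{Var}L_j\le96\varepsilon/\gamma$. Bernstein's inequality gives

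$$\Pr[L_j>1]\ \le\ \exp\Big(-\frac{\gamma^2/4}{192\,\varepsilon/\gamma+39\,\varepsilon/\gamma^2}\Big)\ \le\ \exp\Big(-\frac{\gamma^4}{924\,\varepsilon}\Big)\ \le\ \frac1{2m}.$$

Resample the patterns until all $L_j$ are at most 1, and set every $\theta_{ij}=1$. Each slot has a type c < K, so it has fractional degree 1. It is therefore matched to an item of size at least $\underline s_c$. Hence every bin receives load at least (1 − γ)T. ∎
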